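\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\fh}{\hat f}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Exact Error Rates for KL Divergence Estimation with a GAN-type Discriminator in Reproducing Kernel Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler (KL) divergence can be estimated from $m$ samples of each distribution by training a logistic discriminator with an RKHS penalty and averaging its output. Ghimire, Masoomi and Dy bounded one part of the error of this estimate, the deviation-from-mean error, at the rate $m^{-1/(2+2p)}$, where $p$ measures the roughness of the kernel. We assume, as their consistency theorem does, that the model contains the log density ratio. We then 1) bound that part by $m^{-1/2}+\Lambda/m$ with no smoothness assumption, where $\Lambda$ is the entropy of the family from which the kernel is learned, and 2) find the exact worst-case rate of the \emph{whole} error under the best regularization. It is $m^{-1/(2+p)}$ for a fixed kernel and $m^{-1/(2+2p)}$ when the kernel is chosen between just two candidates. Finally, we 3) construct a transformation of the kernel under which the same objective and the same average have total error $m^{-1/2}+\Lambda/m$, and 4) show that this rate is minimax optimal.
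\end{abstract}

\section{Introduction}

Variational inference and mutual information estimation both need the KL divergence between two distributions that can only be sampled. A common method trains a classifier to separate the two samples and averages its logit over the first one \cite{avb,sonderby}. The method is simple and works with minibatches, but its output can be erratic.

Ghimire, Masoomi and Dy \cite{gmd} addressed this by placing the discriminator in a Reproducing Kernel Hilbert Space (RKHS) with a learned kernel and penalizing its norm. Their main theorem \cite[Theorem 2]{gmd} bounds the probability that the sample average of the trained discriminator is more than $t$ away from its population mean by
\begin{equation}\label{eq:old}
2\exp\big[(C/t)^{2p}-mt^2/(4M^2)\big],\qquad p=n/h<1 .
\end{equation}
Here $M$ bounds the discriminator, $n$ is the input dimension, and the kernel has $h/2$ derivatives. The bound is informative once $t\gtrsim m^{-1/(2+2p)}$. For the rest of the error they give consistency, without a rate.

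How accurate is this estimator, and what does learning the kernel cost? We answer both questions. First, we replace \eqref{eq:old} by a bound in which the complexity of the kernel and of the kernel family are divided by $m$ rather than entering at order $m^{-1/2}$. Second, we determine the worst-case total error up to constants. It is never of order $m^{-1/2}$, whatever the regularization parameter, and it gets polynomially worse when the kernel is learned. Third, we remove both losses by changing only the kernel.

\begin{center}
\begin{tabular}{llll}
\toprule
Discriminator & Worst-case total error & For $p=1$ (any bounded kernel) & Theorem\\
\midrule
Learned kernel & $m^{-1/(2+2p)}$ & $m^{-1/4}$ & \ref{thm:learned}\\
Fixed kernel & $m^{-1/(2+p)}$ & $m^{-1/3}$ & \ref{thm:fixed}\\
Learned and lifted kernel & $m^{-1/2}+\Lambda/m$ & $m^{-1/2}+\Lambda/m$ & \ref{thm:lift}, \ref{thm:minimax}\\
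\bottomrule
\end{tabular}
\end{center}

Each row has matching upper and lower bounds. The first row is for families with $\Lambda\le m^{p/(1+p)}$.

\section{Related Work}

Nguyen et al.\ \cite{nwj} obtained the rate $m^{-1/2}$ for a different estimate, the maximum of a variational lower bound over a fixed class. Sreekumar and Goldfeld \cite{sg} proved this rate for variational estimates with shallow networks, and Foss and Lamperski \cite{fl} gave an algorithm with error bounds based on random features. More recently, Bach \cite{bach} analyzed closed-form spectral estimators, and Holzmann and Meister \cite{hm} reached $m^{-1/2}$ with local polynomials when the smoothness of the ratio exceeds half the dimension. Thus the rate $m^{-1/2}$ for a fixed class is not new. These works do not give the rate of the averaged logistic discriminator.

For that discriminator with a fixed kernel, the closest results are the excess risk bounds of Marteau-Ferey et al.\ \cite{mf} and their application to density ratios by Zellinger et al.\ \cite{zkp}. If the log ratio is only known to lie in the RKHS, the excess risk rate is $m^{-1/(1+p)}$, which gives a KL error of $m^{-1/(2+2p)}$ by Cauchy--Schwarz. Theorem \ref{thm:fixed} improves this exponent to $1/(2+p)$ and shows that it cannot be improved again. For the deviation-from-mean error, Rademacher bounds give $m^{-1/2}$ on a fixed RKHS ball \cite{bm}. Uniform bounds for learned kernels add a term of the form $\sqrt{\Lambda/m}$ \cite{sb,cmr}. Theorem \ref{thm:dev} reduces that term to $\Lambda/m$ for the trained discriminator.

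Several ideas below are borrowed. Lemma \ref{lem:pac} and the proof of Theorem \ref{thm:dev} use PAC-Bayesian and Hellinger localization \cite{catoni,zhang}. The upper bound in Theorem \ref{thm:fixed} is a linearization in the spirit of \cite{sc}. Its lower bound exploits the bias caused by many nuisance parameters \cite{ns,cjm}. Evaluating a logistic discriminator in the variational bound of \cite{nwj} is discussed in \cite{poole}. Enlarging a model so that its score equations remove plug-in bias is the idea of targeted and sieve estimation \cite{tmle,qlc}. To our knowledge, the exact rates and the use of a kernel algebra for this purpose are new.

\section{Reproducing Kernel Hilbert Space}

Let $\phi_\theta:\mathcal X\to\ell_2$, $\theta\in\Theta$, be measurable feature maps, for example neural networks. The kernel $K_\theta(x,t)=\langle\phi_\theta(x),\phi_\theta(t)\rangle$ has the RKHS $\cH_\theta=\{\langle v,\phi_\theta\rangle:v\in\ell_2\}$. The norm $\|f\|_\theta$ is the least $\|v\|$ representing $f$. We use two facts from \cite{aron}:
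\begin{enumerate}
\item If $cK'-K$ is positive semidefinite, then $\|f\|_{K'}\le\sqrt c\,\|f\|_K$.
\item For the pointwise product of kernels, $\|fg\|_{KK'}\le\|f\|_K\|g\|_{K'}$.
\end{enumerate}

For distributions $P,Q$ on $\mathcal X$, let $\mu=(P+Q)/2$, and let $\|\cdot\|_2$ be the norm of $L_2(\mu)$. The complexity of the individual kernels is measured by
\[
\Gamma(\lambda)=\sup_\theta\log\det(I+\Sigma_\theta/\lambda),\qquad \Sigma_\theta=\int\phi_\theta\phi_\theta^\top d\mu .
\]
We have $\tr\Sigma_\theta(\Sigma_\theta+\lambda)^{-1}\le\Gamma(\lambda)$, and $\Gamma(c\lambda)\le\Gamma(\lambda)/c$ for $c\le1$. If $\|\phi_\theta(x)\|\le1$, then $\Gamma(\lambda)\le1/\lambda$. The log determinant is subadditive over sums of kernels.

The complexity of the family is $\Lambda$, the logarithm of the least number of its members that approximate every $\phi_\theta$ within $1/m$, uniformly on $\mathcal X$. For $J$ kernels, $\Lambda\le\log J$. For a network that is Lipschitz in $W$ bounded parameters, $\Lambda=O(W\log m)$.

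\section{Problem Formulation and Contribution}

\textbf{GAN-type Objective for KL Estimation:}
We observe $m$ independent points from each of $P$ and $Q$, with empirical measures $P_m$ and $Q_m$. We write $Pf=\int f\,dP$. With the sigmoid $\sigma$, let
\[
G_m(f)=P_m\log\sigma(f)+Q_m\log\sigma(-f).
\]
Its expectation $G(f)$ is maximized by $f^*=\log(dP/dQ)$. The trained discriminator is a measurable maximizer, which we assume to exist:
\begin{equation}\label{eq:obj}
(\hat\theta,\fh)\in\operatorname*{argmax}_{\theta\in\Theta,\ f\in\cH_\theta}\ G_m(f)-\lambda\|f\|_\theta^2 .
\end{equation}
This is the objective of \cite{gmd}, who take $\lambda=\lambda_0/m$. Write $KL(f)=Pf$ and $KL_m(f)=P_mf$. The estimate is $KL_m(\fh)$ and the target is $KL(f^*)$. We abbreviate $\|\fh\|_{\hat\theta}$ to $\|\fh\|$. Comparison with $f=0$ gives $\lambda\|\fh\|^2\le2\log2$.

\textbf{Sources of Error:}
Merging the last two terms of the decomposition in \cite{gmd}, we have
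\[
KL_m(\fh)-KL(f^*)=\underbrace{(P_m-P)\fh}_{\text{deviation-from-mean error}}+\underbrace{P(\fh-f^*)}_{\text{discriminator induced error and bias}} .
\]

\textbf{Summary of Technical Contributions:}
Section \ref{sec:construct} builds the lifted kernel. Section \ref{sec:dev} bounds the first term above. Section \ref{sec:control} finds the exact order of the sum for the original kernels. Section \ref{sec:var} treats the lifted kernel and proves that it is optimal.

\section{Constructing $f$ in RKHS}\label{sec:construct}

We will need an RKHS that contains $1+e^f$ whenever it contains $f$. Suppose $\|\phi_\theta(x)\|\le1$, and define the \emph{lifted} features and kernel by
\begin{equation}\label{eq:lift}
\tilde\phi_\theta=\big(\sqrt{a_j}\,\phi_\theta^{\otimes j}\big)_{j\ge0},\qquad \tilde K_\theta=\sum_{j\ge0}a_jK_\theta^j,\qquad a_j=\frac1{2(j+1)^4}.
\end{equation}

\begin{proposition}\label{prop:lift}
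The lifted features have norm at most one, and their entropy is at most $\Lambda$. Every $f\in\cH_\theta$ has $\|f\|_{\tilde K_\theta}\le6\|f\|_\theta$. Every $f$ in the lifted RKHS satisfies
\[
\|1+e^f\|_{\tilde K_\theta}\le3\exp(6\|f\|_{\tilde K_\theta}).
\]
\end{proposition}

\begin{proof}
The first two claims follow from $\sum a_j\le1$, $\sum j^2a_j\le1$ and $\|\phi^{\otimes j}-\phi'^{\otimes j}\|\le j\|\phi-\phi'\|$. Since $a_0=1/2$ and $a_1=1/32$, Fact 1 gives $\|1\|_{\tilde K}\le\sqrt2$ and the third claim.

In each product $a_ia_{j-i}$ the larger index is at least $j/2$, so that factor is at most $16a_j$. Hence $\sum_ia_ia_{j-i}\le32a_j$, and $32\tilde K-\tilde K^2$ is positive semidefinite. Facts 1 and 2 give $\|fg\|_{\tilde K}\le6\|f\|_{\tilde K}\|g\|_{\tilde K}$. Summing the exponential series proves the last claim.
\end{proof}

The lift fits the integral construction of \cite{gmd} through random Maclaurin features \cite{kk}. Draw $j$ with probability proportional to $a_j$, draw independent standard Gaussian vectors $w_1,\dots,w_j$, and set $\psi(x,w)=(\sum_la_l)^{1/2}\prod_{i\le j}\langle\phi_\theta(x),w_i\rangle$. Then $\E\,\psi(x,w)\psi(t,w)=\tilde K_\theta(x,t)$.

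\section{Error Analysis and Control}

\textbf{Assumptions:} Each result states which of the following it uses.
\begin{itemize}
\item[A1.] $\|\phi_\theta(x)\|\le1$ for all $\theta,x$, and $|f^*|\le M$.
\item[A2.] $\|f^*\|_\theta\le R$ for some $\theta$. One can then take $M=R$.
\item[A3.] $\Gamma(t)\le At^{-p}$ for $0<t\le1$, where $0<p\le1$.
\end{itemize}
Under A1, assumption A3 always holds with $p=1$. The smoothness assumed in \cite{gmd} gives A3 with $p=n/h$. Indeed, the unit ball then has entropy $O(t^{-2p})$ at scale $t$. If $j$ eigenvalues of $\Sigma_\theta$ exceed $4t^2$, a volume comparison gives $j\log2=O(t^{-2p})$. So the $j$th eigenvalue is $O(j^{-1/p})$, which implies A3 for $p<1$.

The letters $C,c$ denote positive constants that depend only on the constants in the stated hypotheses. They never depend on the dimension.

\subsection{Bounding the Error Probability of KL Estimates}\label{sec:dev}

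The proof of \eqref{eq:old} takes a supremum of probabilities over fixed kernels. That step does not cover a kernel selected from the same data, so we start with an inequality that holds for all kernels at once. In this subsection $\lambda\ge1/m$, $0<\delta<1$, and
\[
\varepsilon=\frac{\Gamma(\lambda)+\Lambda+\log(2/\delta)}m .
\]

\begin{lemma}\label{lem:pac}
Assume A1. Let $\nu\in\{P,Q\}$ and $0<\eta\le1$. Let $\chi(x,s)$ and its first two derivatives in $s$ be bounded by $b$, and write $\chi_f(x)=\chi(x,f(x))$. With probability at least $1-\delta$, for all $\theta$ and all $f\in\cH_\theta$,
\[
|(\nu_m-\nu)\chi_f|\le\eta\big(\nu\chi_f^2+\lambda\|f\|_\theta^2\big)+C_{b,\eta}\,\varepsilon .
\]
\end{lemma}

\begin{proof}
First restrict $v$ to finitely many coordinates, which does not increase $\Gamma$ or $\Lambda$. Fix a member $\phi$ of the cover defining $\Lambda$, with second moment matrix $\Sigma$. Put $t=\min(\eta,1/b)$, $\kappa=t\eta\lambda/2$ and $\delta'=\delta e^{-\Lambda}/3$. For $f=\langle v,\phi\rangle$ and either sign, let
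\[
U(v)=\pm(\nu_m-\nu)\chi_f-t\,\nu\chi_f^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{mtU(v)}\le1$. Let $\pi=\mathcal N(0,I/(2m\kappa))$. By Markov's inequality, $\int e^{mtU}d\pi\le1/\delta'$ with probability at least $1-\delta'$.

The law $\pi_v=\mathcal N(v,(\Sigma+\kappa)^{-1}/(2m))$ has relative entropy at most $m\kappa\|v\|^2+\Gamma(\kappa)/2$ with respect to $\pi$. The variational formula for relative entropy therefore gives, for all $v$,
\[
\int U\,d\pi_v\le\tfrac\eta2\lambda\|v\|^2+C\varepsilon .
\]
Under $\pi_v$, the value $f(x)$ is perturbed by a centered Gaussian of variance $\ell(x)/(2m)$, where $\ell=\phi^\top(\Sigma+\kappa)^{-1}\phi$. Taylor's theorem gives
\[
\Big|\int U\,d\pi_v-U(v)\Big|\le C(\nu_m\ell+\nu\ell)/m .
\]
Now $\nu\ell\le C\Gamma(\lambda)$ and $0\le\ell\le1/\kappa\le Cm$. By Bernstein's inequality, $\nu_m\ell\le Cm\varepsilon$ with probability at least $1-\delta'$. Take a union bound over these three events and over the cover.

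Replacing an arbitrary $\phi_\theta$ by its neighbor in the cover changes $U(v)$ by at most $C\|v\|/m\le\frac\eta2\lambda\|v\|^2+C/m$. This proves the claim for any finite number of coordinates. The corresponding events decrease as that number grows. On their intersection, the inequality extends to $v\in\ell_2$ by continuity.
\end{proof}

Define the approximation error
\[
\mathcal A(\lambda)=\inf\{\|f-f^*\|_2^2+\lambda\|f\|_\theta^2:\ \theta\in\Theta,\ f\in\cH_\theta,\ |f|\le M\}.
\]
Under A2 with $M\ge R$, it is at most $\lambda R^2$.

\begin{theorem}\label{thm:dev}
Assume A1 and put $r=\mathcal A(\lambda)+\varepsilon$. With probability at least $1-\delta$, we have $\lambda\|\fh\|^2\le Cr$, and if $\fh$ is $M$-bounded, also
\begin{gather}
|KL_m(\fh)-KL(\fh)|\le C\sqrt{\frac{\log(2/\delta)}m}+Cr,\label{eq:dev}\\
\|\fh-f^*\|_2^2+|(P_m-P)(\fh-f^*)|+|(Q_m-Q)(e^{\fh}-e^{f^*})|\le Cr.\label{eq:local}
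\end{gather}
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:pac} six times and Hoeffding's inequality once, each at level $\delta/7$. Let
\[
\chi^\pm(x,s)=\sqrt{\sigma(\pm s)/\sigma(\pm f^*(x))}-1,\qquad h^2(f)=P(\chi_f^+)^2+Q(\chi_f^-)^2 .
\]
Both functions satisfy the conditions of the lemma. Since $dP=2\sigma(f^*)d\mu$ and $dQ=2\sigma(-f^*)d\mu$, we have $P(1+\chi^+_f)^2+Q(1+\chi^-_f)^2=2$. Equivalently, $2(P\chi_f^++Q\chi_f^-)=-h^2(f)$. The inequality $\log a\le2(\sqrt a-1)$ and the lemma with $\eta=1/8$ now give, for all $\theta$ and $f\in\cH_\theta$,
\begin{equation}\label{eq:hell}
G_m(f)-G_m(f^*)\le2(P_m\chi^+_f+Q_m\chi^-_f)\le-\tfrac34h^2(f)+\tfrac12\lambda\|f\|_\theta^2+C\varepsilon .
\end{equation}

Let $T$ be a smooth bounded function with bounded derivatives that equals the identity on $[-M,M]$. Apply the lemma to $\log\sigma(\pm T(s))-\log\sigma(\pm f^*)$, and note that $G(f^*)-G(f)\le\|f-f^*\|_2^2/4$. For every $M$-bounded $f\in\cH_\theta$ we get
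\[
G_m(f^*)-G_m(f)\le C(\|f-f^*\|_2^2+\lambda\|f\|_\theta^2+\varepsilon).
\]
By optimality, $G_m(\fh)-\lambda\|\fh\|^2\ge G_m(f^*)-Cr$. Together with \eqref{eq:hell}, this gives $h^2(\fh)+\lambda\|\fh\|^2\le Cr$.

If $|\fh|\le M$, then $\|\fh-f^*\|_2^2\le Ch^2(\fh)$. The lemma applied to $T(s)-f^*$ and to $e^{T(s)}-e^{f^*}$ completes \eqref{eq:local}. Hoeffding's inequality for $(P_m-P)f^*$ then gives \eqref{eq:dev}.
\end{proof}

The $M$-boundedness of $\fh$ is also assumed in \cite{gmd}. With enough regularization it holds automatically.

\begin{corollary}\label{cor:dev}
Assume A1, A2 and $\varepsilon\le B\lambda$ for a constant $B$. With probability at least $1-\delta$, $\|\fh\|\le C$, and \eqref{eq:dev} and \eqref{eq:local} hold with $\lambda$ in place of $r$. In particular, for $\lambda=m^{-1/2}+\Lambda/m$ and $\log(2/\delta)\le\sqrt m$,
\[
\mathrm{Prob}\Big(|KL_m(\fh)-KL(\fh)|\le C\sqrt{\tfrac{\log(2/\delta)}m}+C\,\tfrac\Lambda m\Big)\ge1-\delta .
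\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:dev} with $M=R$ and level $\delta/2$ bounds $\|\fh\|$ by a constant, and hence bounds $|\fh|$. Apply the theorem again with $M$ enlarged to that constant. For the stated $\lambda$, the bound $\Gamma(\lambda)\le1/\lambda$ gives $\varepsilon\le2\lambda$.
\end{proof}

Neither complexity term in $\varepsilon$ can be removed.

\begin{proposition}\label{prop:sharp}
Let $P=Q$ be uniform on $d$ points, $2\le d\le m$. Consider either of the following models:
\begin{itemize}
\item[(a)] the single kernel $\lambda d\,I$ with $\lambda d\le1$, for which $\Gamma(\lambda)=d\log2$;
\item[(b)] the kernels $s\otimes s$, $s\in\{\pm1\}^d$, with $\lambda\le1$ and ties broken uniformly, for which $\Lambda\le d\log2$.
\end{itemize}
Then $\E[KL_m(\fh)-KL(\fh)]\ge cd/m$.
\end{proposition}

\begin{proof}
We use the identity
\begin{equation}\label{eq:gain}
G_m(f)+2\log2=\tfrac12(P_m-Q_m)f-(P_m+Q_m)\log\cosh(f/2).
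\end{equation}
Let $T=\|P_m-Q_m\|_1$. In each cell the difference of the two counts has second moment of order $m/d$ and fourth moment $O((m/d)^2)$. H\"older's inequality therefore gives $\E T\ge c\sqrt{d/m}$.

Take $f=as$, where $s$ is a sign vector of $P_m-Q_m$. Its penalty is at most $a^2$, and \eqref{eq:gain} is at least $aT/2-a^2/4$. With $a=T/5$ we obtain $G_m(\fh)+2\log2\ge T^2/20$. Exchanging the two samples changes $\fh$ to $-\fh$ in law. Hence $\E(P_m-P)\fh=\frac12\E(P_m-Q_m)\fh\ge\E T^2/20$.
\end{proof}

\subsection{Complexity Control}\label{sec:control}

We now ask how small the total error can be made by choosing $\lambda$. Fix $p$, $R\ge1$ and $A\ge3/p$. Let
\[
\cR_m(\lambda,J)=\sup\ \E|KL_m(\fh)-KL(f^*)|,
\]
where the supremum is over all $P,Q$ and all families of at most $J$ kernels that satisfy A1--A3.

\begin{theorem}\label{thm:fixed}
For all sufficiently large $m$ and every $\lambda>0$, with $\bar\lambda=\max(\lambda,1/m)$,
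\[
\cR_m(\lambda,1)\ge c\Big(\min(1,\bar\lambda^{1/2})+\frac{\bar\lambda^{-(1+p)/2}}m\Big).
\]
Conversely, for any single kernel satisfying A1 and A2, and $C_0(\log m)/m\le\lambda\le1$ with $C_0=C_0(R)$,
\begin{equation}\label{eq:fixedup}
\E|KL_m(\fh)-KL(f^*)|\le C\Big(\sqrt\lambda+\frac1m\sqrt{\frac{\Gamma(\lambda)}\lambda}\Big).
\end{equation}
Consequently $\inf_\lambda\cR_m(\lambda,1)\asymp m^{-1/(2+p)}$, and this order is attained at $\lambda=m^{-2/(2+p)}$.
\end{theorem}

The proof is in Appendices \ref{app:up} and \ref{app:low}. The first term is shrinkage. The second arises because fitting many rare points has a second-order bias, which a shared feature can transfer to a frequent point and amplify.

The best $\lambda$ is smaller than the value $m^{-1/(1+p)}$ that is used for classification, but it is larger than $\lambda_0/m$. At $\lambda=\lambda_0/m$ the worst-case error is at least of order $m^{-(1-p)/2}$. For $p=1$ it does not tend to zero.

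\begin{theorem}\label{thm:learned}
For all sufficiently large $m$ and $2\le J\le\exp(m^{p/(1+p)})$,
\[
\inf_\lambda\cR_m(\lambda,J)\asymp m^{-1/(2+2p)} .
\]
\end{theorem}

\begin{proof}
Take $\lambda=m^{-1/(1+p)}$ and $\delta=m^{-2}$, so that $\varepsilon\le C\lambda$. On the event of Corollary \ref{cor:dev}, the error is at most $|(P_m-P)f^*|+C\sqrt\lambda$. Off that event, $|KL_m(\fh)|\le\|\fh\|\le2\sqrt m$. This gives the upper bound.

The lower bound is proved in Appendix \ref{app:two}. There a slightly wrong kernel is selected because it fits the noise better than the correct one.
\end{proof}

\section{Variance and Consistency of the Estimate}\label{sec:var}

\subsection{Variance Analysis}

With lifted kernels, the error is an average of independent terms up to a small remainder. Put
\[
Z_m=(P_m-P)f^*-(Q_m-Q)e^{f^*}.
\]

\begin{theorem}\label{thm:lift}
Assume A1 and A2 for the original kernels, and solve \eqref{eq:obj} with the lifted kernels \eqref{eq:lift}. Suppose $\lambda\ge1/m$ and $\varepsilon\le B\lambda$, where $\varepsilon$ is computed for the lifted kernels. Then with probability at least $1-\delta$,
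\begin{equation}\label{eq:expand}
|KL_m(\fh)-KL(f^*)-Z_m|\le C\lambda .
\end{equation}
In particular, for $\lambda=m^{-1/2}+\Lambda/m$,
\[
\E|KL_m(\fh)-KL(f^*)|\le C\big(m^{-1/2}+\min(1,\Lambda/m)\big).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:lift}, the lifted kernels satisfy A1 and A2 with radius $6R$. Work on the event of Corollary \ref{cor:dev}. For bounded $f$,
\[
Pf-Qe^f+1-KL(f^*)=-P\big[e^{f-f^*}-1-(f-f^*)\big]=O(\|f-f^*\|_2^2).
\]
Hence \eqref{eq:local} gives
\begin{equation}\label{eq:readout}
\big|KL_m(\fh)+1-Q_me^{\fh}-KL(f^*)-Z_m\big|\le C\lambda .
\end{equation}
By Proposition \ref{prop:lift}, the function $g=1+e^{\fh}$ lies in the selected RKHS and has norm at most $C$. The derivative of \eqref{eq:obj} in the direction $g$ vanishes. Since $\sigma(-\fh)g=1$ and $\sigma(\fh)g=e^{\fh}$, this says
\[
1-Q_me^{\fh}=2\lambda\langle\fh,g\rangle=O(\lambda),
\]
which proves \eqref{eq:expand}.

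For the last claim take $\delta=2e^{-\sqrt m}$, so that $\varepsilon\le2\lambda$. Use $\E|Z_m|\le C/\sqrt m$. The bound $|KL_m(\fh)|\le2/\sqrt\lambda$ handles the failure event and the case $\Lambda\ge m$.
\end{proof}

The variance bound in \cite[Theorem 3]{gmd} assumes that the estimate is Gaussian. Here normality is a consequence. Fix $P,Q$, and suppose that $\lambda=o(m^{-1/2})$, $m\lambda\to\infty$ and $\Gamma(\lambda)+\Lambda=O(m\lambda)$ for the lifted kernels. Then \eqref{eq:expand} with $\delta=2e^{-m\lambda}$ gives
\[
\sqrt m\,\big(KL_m(\fh)-KL(f^*)\big)\Rightarrow\mathcal N\big(0,\Var_Pf^*+\Var_Qe^{f^*}\big).
\]
Also, the derivation of \eqref{eq:readout} did not use the lift. The same guarantees therefore hold for the original kernels if the correction $1-Q_me^{\fh}$ is added to the estimate.

\subsection{Optimality of Estimates}

\begin{theorem}\label{thm:minimax}
For all $m,J\ge1$ there is a family of at most $J$ kernels such that every estimator $\hat D$ satisfies
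\[
\sup\E|\hat D-KL(f^*)|\ge c\big(m^{-1/2}+\min(1,(\log J)/m)\big).
\]
The supremum is over $P,Q$ satisfying A1 and A2 with $R=1$.
\end{theorem}

\begin{proof}
It suffices to treat each term separately, which we do by Le Cam's method \cite{tsy}.

Take two points, the identity kernel, $Q=(\frac12,\frac12)$ and $P=(a,1-a)$, with $a=0.6$ or $a=0.6+0.1/\sqrt m$. The two targets differ by at least $0.04/\sqrt m$. The two sample laws have relative entropy at most $1/24$. This gives the first term.

For the second, let $\rho=\min(1,(\log J)/m)$. Let $Q$ spread mass $\rho$ uniformly over a finite set that carries $J$ orthogonal, mean-zero sign functions $s_j$. Put the remaining mass on one more point, where $s_j=0$. Let $dP_j=(1+s_j/2)\,dQ$, $f_j=\log(1+s_j/2)$ and $K_j=f_j\otimes f_j$. Each $P_j$ has divergence at least $\rho/8$ from $Q$, by Pinsker's inequality on the finite set. The choice $P=Q$ has divergence zero. By orthogonality,
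\[
\chi^2\Big(\frac1J\sum_jP_j^{\otimes m}\,\Big\|\,Q^{\otimes m}\Big)=\frac{(1+\rho/4)^m-1}J\le\frac{J^{1/4}-1}J\le\frac14 .
\]
The two hypotheses are thus within total variation $1/4$, and the risk is at least $c\rho$.
\end{proof}

\section{Limitations, Discussion and Conclusion}

\paragraph{Limitations:} Unlike \eqref{eq:old}, our upper bounds assume a bounded log ratio, and their constants grow at least exponentially with that bound. They concern the maximizer of \eqref{eq:obj}. We do not analyze stochastic optimization or the Monte Carlo error of random features. The lower bounds are worst-case statements under A3. Their examples depend on $m$ and $\lambda$ and need not have the Sobolev smoothness used in \cite{gmd}. Theorems \ref{thm:fixed} and \ref{thm:learned} concern deterministic choices of $\lambda$, and \eqref{eq:fixedup} is proved only for $\lambda\ge C_0(\log m)/m$.

\paragraph{Discussion and Conclusion:} The deviation-from-mean error is not what limits a well-tuned GAN-type estimate. The limit comes from the error of the discriminator in one direction, $1+e^{f}$, which a general RKHS need not contain. No choice of the penalty parameter removes this error, and selecting the kernel from the data enlarges it. An RKHS that is closed under multiplication contains that direction. The estimate is then minimax optimal, and learning the kernel costs only $\Lambda/m$.

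\appendix

\section{Upper Bound in Theorem \ref{thm:fixed}}\label{app:up}

We identify a vector $v$ with the function $v(x)=\langle v,\phi(x)\rangle$, and let $\hat v,v^*$ be the least-norm representatives of $\fh,f^*$. List the pooled sample as $z_1,\dots,z_{2m}$. Set $y_i=1$ for points from $P$ and $y_i=0$ for points from $Q$, and put
\[
\phi_i=\phi(z_i),\qquad\xi_i=y_i-\sigma(f^*(z_i)),\qquad D_i=\sigma'(f^*(z_i)).
\]
Since $\sigma(-f^*)dP=\sigma(f^*)dQ$, every bounded scalar or vector function $\psi$ satisfies
\begin{equation}\label{eq:center}
\sum_i\E\,\xi_i\psi(z_i)=0 .
\end{equation}
Let $V_i=\E D_i\phi_i\phi_i^\top$, $V=\frac1m\sum_iV_i$ and $\hat V=\frac1m\sum_iD_i\phi_i\phi_i^\top$. Then $V_i\preceq V$ and $c\Sigma\preceq V\preceq\Sigma$. Also $\frac1m\sum_i\E\xi_i^2\phi_i\phi_i^\top=V$. Define
\[
B=(V+2\lambda)^{-1},\qquad b(x,t)=\phi(x)^\top B\phi(t),\qquad u=\frac1m\sum_i\xi_iB\phi_i .
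\]
With $\Gamma=\Gamma(\lambda)$, we have $|b|\le1/\lambda$ and $\E b(z_i,z_i)\le C\Gamma$.

\begin{lemma}\label{lem:u}
Given $c_0>0$, if $C_0$ is large enough, then:
\begin{itemize}
\item[(i)] $\max_i|u(z_i)|\le c_0$ with probability at least $1-m^{-2}$;
\item[(ii)] $\E u(z_i)^4\le C\Gamma/(\lambda m^2)$ for every $i$;
\item[(iii)] $\E\|(\hat V-V)u\|^2\le C\Gamma/m^2$;
\item[(iv)] $\E|P_mu|\le C(m^{-1/2}+\Gamma/m)$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $x$, the value $u(x)$ is a sum of independent terms bounded by $1/(\lambda m)$. It has mean zero by \eqref{eq:center}, and variance at most $\phi(x)^\top BVB\phi(x)/m\le b(x,x)/m$. Bernstein's inequality and the fourth moment formula for independent sums give
\[
\mathrm{Prob}(|u(x)|>c_0/2)\le2e^{-c\lambda m},\qquad\E u(x)^4\le Cb(x,x)/(\lambda m^2).
\]
Let $u'$ be computed with $z_i$ replaced by an independent copy $z_i'$. Then $u'$ is independent of $z_i$, and
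\[
|u(z_i)-u'(z_i)|\le\big(b(z_i,z_i)+|b(z_i',z_i)|\big)/m .
\]
This difference is at most $2/(\lambda m)$, and its fourth moment is at most $C\Gamma/(\lambda^3m^4)$. Claims (i) and (ii) follow.

For (iii), put $T_i=D_i\phi_i\phi_i^\top-V_i$, $e_i=\E\xi_i\phi_i$ and $w_i=B(\xi_i\phi_i-e_i)$. Then
\[
(\hat V-V)u=m^{-2}\sum_{i,j}T_iw_j,\qquad\E\,w_i^\top B^{-1}w_i\le C\Gamma .
\]
For $i\ne j$ we have $\E\|T_iw_j\|^2\le\E\,w_j^\top Vw_j\le C\Gamma$. Two such terms are orthogonal unless they have the same unordered pair of indices. So the off-diagonal part has second moment at most $C\Gamma/m^2$.

On the diagonal, $\|T_iw_i\|^2\le\|w_i\|^2\le w_i^\top B^{-1}w_i/\lambda$. The diagonal part therefore has variance at most $C\Gamma/(\lambda m^3)\le C\Gamma/m^2$. Its mean is
\[
m^{-2}\sum_i\big(\E[\xi_iD_ib(z_i,z_i)\phi_i]-V_iBe_i\big).
\]
The first terms sum to zero by \eqref{eq:center}, and $\|V_iBe_i\|^2\le e_i^\top Be_i\le C\Gamma$. This proves (iii).

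For (iv), let $\bar\phi=P\phi$. Since $\bar\phi\bar\phi^\top\preceq CV$, we have $\E(Pu)^2\le\bar\phi^\top BVB\bar\phi/m\le C/m$. Both $B^{1/2}(P_m\phi-\bar\phi)$ and $B^{-1/2}u$ have expected squared norm at most $C\Gamma/m$. By Cauchy--Schwarz, $\E|(P_m-P)u|\le C\Gamma/m$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:fixedup}]
Let $\rho=\hat v-v^*-u$, and abbreviate $u_i=u(z_i)$ and $\rho_i=\rho(z_i)$. Put $s_i(t)=\sigma(f^*(z_i)+t)-\sigma(f^*(z_i))$. The stationarity equation $\frac1m\sum_i(y_i-\sigma(\fh(z_i)))\phi_i=2\lambda\hat v$ can be rewritten as
\[
\frac1m\sum_i\big[s_i(u_i+\rho_i)-D_iu_i\big]\phi_i+2\lambda\rho=(V-\hat V)u-2\lambda v^* .
\]
Taking the inner product with $\rho$ and completing the square gives
\[
\frac1m\sum_i\big[s_i(u_i+\rho_i)-D_iu_i\big]\rho_i\le\frac{\|(V-\hat V)u-2\lambda v^*\|^2}{8\lambda}.
\]
Let $\Psi(t)=\min(t^2,|t|)$. If $|u_i|\le1$, then
\[
[s_i(u_i+\rho_i)-s_i(u_i)]\rho_i\ge c_1\Psi(\rho_i),\qquad|s_i(u_i)-D_iu_i|\le u_i^2,
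\]
with $c_1=c_1(R)\le1$. If moreover $u_i^2\le c_1/2$, then $u_i^2|\rho_i|\le\frac{c_1}2\Psi(\rho_i)+Cu_i^4$. So on the event of Lemma \ref{lem:u}(i) with $c_0^2=c_1/2$,
\[
\frac1m\sum_i\Psi(\rho_i)\le Y:=C\Big(\frac1m\sum_iu_i^4+\frac{\|(\hat V-V)u\|^2}\lambda+\lambda\Big).
\]
On that event $|P_m\rho|\le\sqrt Y+Y$. By (ii) and (iii), $\E Y\le C(\lambda+\Gamma/(\lambda m^2))\le C$. Now write
\[
KL_m(\fh)-KL(f^*)=(P_m-P)f^*+P_mu+P_m\rho .
\]
Apply (iv), together with $m^{-1/2}\le\sqrt\lambda$ and $\Gamma\le\sqrt{\Gamma/\lambda}$. Off the event, $|KL_m(\fh)|\le2\sqrt m$, which contributes $O(m^{-3/2})$.
\end{proof}

\section{Lower Bounds in Theorems \ref{thm:fixed} and \ref{thm:learned}}\label{app:low}

In this appendix $O_P(t)$ denotes a quantity bounded by $Ct$ with probability at least $0.99$. We use the following fact about a concave function of one variable. If its derivative at a point is $s$, its second derivative is at most $-c$ within distance one of that point, and $|s|<c$, then its maximizer is within $|s|/c$ of the point.

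Every kernel below is a sum of a part of rank at most two and, possibly, a diagonal part. The diagonal part has $d$ eigenvalues, each at most some $\ell$ with $d\ell^p\le1$. Since $\log(1+x)\le x^p/p$,
\[
\Gamma(t)\le2\log(1+1/t)+d\log(1+\ell/t)\le3t^{-p}/p,
\]
so A3 holds. Throughout, $k_0$ is a large constant and $\lambda_1\le1/4$ is a small one.

\subsection{Shrinkage}\label{app:shrink}

We show that $\cR_m(\lambda,1)\ge c\min(1,\sqrt\lambda)$ for $\lambda\ge k_0/m$.

Suppose first that $\lambda\le\lambda_1$, and put $b=\sqrt\lambda/2$. On two points $x_0,x_1$ take
\[
P=\big(\tfrac{1-b}2,\tfrac{1+b}2\big),\qquad Q=\big(\tfrac12,\tfrac12\big),\qquad K=\operatorname{diag}(1,\lambda).
\]
Then $\|f^*\|^2\le\lambda+1/4\le1$. The value $\alpha=\fh(x)$ solves
\[
\tfrac12(P_m-Q_m)(x)=(P_m+Q_m)(x)\big(\sigma(\alpha)-\tfrac12\big)+2\lambda\alpha/K(x,x).
\]
Hence $|\fh(x_1)|\le b/8+O_P(m^{-1/2})$ and $\fh(x_0)=-b+O_P(m^{-1/2}+\lambda)$. It follows that
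\[
KL_m(\fh)\le-b/2+b/16+O_P(m^{-1/2}+\lambda)\le-b/4
\]
with probability at least $1/2$. The target is nonnegative, so the claim follows.

If $\lambda>\lambda_1$, take $P=(\frac23,\frac13)$, $Q=(\frac13,\frac23)$ and $K=f^*\otimes f^*$. Then $\fh=\hat\beta f^*$. The derivative of $\beta\mapsto G_m(\beta f^*)$ is $1$-Lipschitz and is $O_P(m^{-1/2})$ at $\beta=1$. At $\beta=1-\lambda_1$ it is therefore below $2\lambda\beta$. So $\hat\beta\le1-\lambda_1$, and the error is at least $\lambda_1KL(f^*)/2$, with probability at least $1/2$.

\subsection{Second-Order Bias}

Put $\ell=\max(\lambda,k_0/m)$ and $k=m\ell$, and let $C_1$ be a large constant. Suppose $\ell^{-p}<C_1k^2$. For large $m$ this forces $\ell=\lambda$, and then $\lambda^{-(1+p)/2}/m\le C\min(1,\sqrt\lambda)$. In this case Appendix \ref{app:shrink} already proves the lower bound of Theorem \ref{thm:fixed}.

Assume therefore that $\ell^{-p}\ge C_1k^2$. It suffices to exhibit an error of order $\ell^{-(1+p)/2}/m$, since this also dominates $\sqrt\ell$. For a small constant $a_0$, let
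\[
d=\lfloor a_0\ell^{-p}\rfloor,\qquad a=d\ell\le a_0 .
\]
Then $am=kd$. Choosing $C_1$ last makes $\ell$ as small, and $\sqrt d/k$ as large, as needed.

\paragraph{The example.} The space consists of two points $x_0,x_1$ and a set $S$ of $d$ further points. Give each point of $S$ mass $2\ell$ under $P$ and $\ell$ under $Q$. Set $P(x_0)=2^{\sqrt a}/4$ and $Q(x_0)=1/4$, and put the remaining masses on $x_1$. With $g=\one_S+\sqrt a\,\one_{x_0}$, take
\[
K=\tfrac12\,g\otimes g+\one_{x_1}\otimes\one_{x_1}+\tfrac\lambda{2\ell}I_S .
\]
Then $K(x,x)\le1$ and $f^*=\beta^*g+\gamma^*\one_{x_1}$, where $\beta^*=\log2$ and $\gamma^*=O(\sqrt a)$. For small $a_0$, $\|f^*\|^2=2\log^22+O(a)\le1$.

Write $f=\beta g+\gamma\one_{x_1}+\sum_{i\in S}\alpha_i\one_i$. Let $N_i^+$ and $N_i^-$ be the counts at $i$ from $P$ and $Q$, and let $N_i=N_i^++N_i^-$. Index $0$ refers to $x_0$. For given $\beta$, the optimal $\alpha_i(\beta)$ solves
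\begin{equation}\label{eq:alpha}
N_i^+-N_i\sigma(\beta+\alpha_i)=4k\alpha_i .
\end{equation}
In particular $-1\le\alpha_i'(\beta)\le0$. The fitted $\hat\beta$ is the root of the decreasing function
\[
F(\beta)=\sum_{i\in S}4k\alpha_i(\beta)+\sqrt a\,\big(N_0^+-N_0\sigma(\sqrt a\beta)\big)-4m\lambda\beta ,
\]
which satisfies $|F'|\le9kd$.

\paragraph{The bias at one rare point.} Fix $i\in S$ and drop the index. Let $\alpha=\alpha_i(\beta^*)$ and $\xi=(N^+-2N^-)/3$. Then
\[
\E\xi=0,\qquad\E\xi^2=\tfrac23k(1+O(\ell)),\qquad\E[(N-3k)\xi]=O(k\ell).
\]
In every fixed $L_q$ norm, $\xi$ and $N-3k$ are $O(\sqrt k)$. Equation \eqref{eq:alpha} gives $|\alpha|\le|\xi|/(4k)$. We expand it using $\sigma'(\beta^*)=2/9$ and $\sigma''(\beta^*)=-2/27$:
\[
\tfrac{14}3k\alpha=\xi-\tfrac29(N-3k)\alpha+\tfrac1{27}N\alpha^2+O(N|\alpha|^3).
\]
It follows that $\alpha=3\xi/(14k)+O(1/k)$ in every fixed $L_q$ norm. Substituting this on the right and taking expectations gives $\frac{14}3k\,\E\alpha=\frac1{294}+O(\ell+k^{-1/2})$. Thus, for large $k_0$ and $C_1$,
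\[
\E[4k\alpha]=\tfrac1{343}+O(\ell+k^{-1/2})\ge\tfrac1{400}.
\]

\paragraph{The shift of the shared coefficient.} Let $Y=\sum_{i\in S}4k\alpha_i(\beta^*)$. By \eqref{eq:alpha}, adding or removing one observation in $S$ changes $Y$ by at most one. Each observation falls in $S$ with probability at most $2a$. The Efron--Stein inequality therefore gives $\Var Y\le Cam=Ckd$.

The second term of $F(\beta^*)$ has mean zero and variance at most $Ckd$. The third has absolute value at most $4k$. Since $d/k$ is large, with probability at least $0.9$ we have $Y\ge0$ and $F(\beta^*)\ge d/500$. On this event,
\[
\hat\beta-\beta^*\ge\frac1{4500\,k}.
\]

\paragraph{The effect on the estimate.} Consider $P_m(\fh-f^*)$ on this event. The point $x_0$ contributes at least $c\sqrt a/k$ when $P_m(x_0)\ge1/5$, which holds with probability at least $0.99$.

Because $\beta+\alpha_i(\beta)$ is nondecreasing, the set $S$ contributes at least
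\[
\frac1m\sum_{i\in S}N_i^+\alpha_i(\beta^*)=\frac Y{2m}+\frac1m\sum_{i\in S}(N_i^+-2k)\alpha_i(\beta^*)\ge-O_P(d/m).
\]
The last step uses Markov's inequality and $\E|(N_i^+-2k)\alpha_i(\beta^*)|\le C$. Note that $d/m=a/k$.

The contribution of $x_1$ and the remaining term $(P_m-P)f^*$ are both $O_P(m^{-1/2}+\lambda)=O_P(\sqrt\ell)$. None of these constants depends on $a_0$. So with probability at least $1/2$,
\[
KL_m(\fh)-KL(f^*)\ge c\frac{\sqrt a}k-C\frac ak-C\sqrt\ell\ \ge\ \frac c2\,\frac{\sqrt a}k .
\]
Here we took $a_0$ small and used that $\sqrt a/k=\sqrt\ell\,\sqrt d/k$ with $\sqrt d/k$ large. Since $\sqrt a/k\asymp\ell^{-(1+p)/2}/m$, the lower bound of Theorem \ref{thm:fixed} is proved. \qed

\subsection{Two Kernels}\label{app:two}

Let $\ell=m^{-1/(1+p)}$. For $\lambda\ge\ell$, Appendix \ref{app:shrink} gives $\cR_m(\lambda,2)\ge c\sqrt\ell$. Suppose $\lambda<\ell$. Put $d=\lfloor\ell^{-p}\rfloor$, so that $d\to\infty$ and $d/m\asymp\ell$. Put $\tau=c_2\sqrt{d/m}$ for a small constant $c_2$.

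Take three points $x_0,x_1,x_2$ and a set $S$ of $d$ further points. Both laws give mass $1/4$ to $x_0$ and $1/(4d)$ to each point of $S$. On $(x_1,x_2)$ let $P=(\frac13,\frac16)$ and $Q=(\frac16,\frac13)$. With $g=f^*+\tau\one_{x_0}$, the two kernels are
\[
K_1=f^*\otimes f^*,\qquad K_2=g\otimes g+\lambda d\,I_S .
\]
They satisfy A1--A3, and $f^*$ has norm one for $K_1$.

\paragraph{The second kernel is selected.} Let $\beta_1f^*$ be the optimum for $K_1$. Then $\beta_1=1+O_P(m^{-1/2}+\lambda)$. By \eqref{eq:gain}, replacing it with $\beta_1g$ lowers the objective by at most $\tau^2+O_P(\tau m^{-1/2})$.

On the other hand, as in Proposition \ref{prop:sharp}, the free values on $S$ raise the objective by at least $T^2/20$, where $T=\sum_{i\in S}|P_m(i)-Q_m(i)|$. We have $\E T\ge c\sqrt{d/m}$, and $\Var T\le C/m$ by the Efron--Stein inequality. For small $c_2$ and large $m$, the kernel $K_2$ is therefore selected with probability at least $0.9$.

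\paragraph{Its estimate is too large.} Write the optimum for $K_2$ as $\hat\beta g+\alpha$, with $\alpha$ supported on $S$. The optimizations over $\beta$ and $\alpha$ are separate. The derivative in $\beta$ at $\beta=1$ is $O_P(m^{-1/2}+\lambda+\tau^2)$, and so is $\hat\beta-1$. Hence
\[
P_m(\hat\beta g)-KL(f^*)=\tau/4+O_P(m^{-1/2}+\ell)\ge\tau/8
\]
with probability at least $0.9$ for large $m$. Finally,
\[
P_m\alpha=\tfrac12(P_m-Q_m)\alpha+\tfrac12(P_m+Q_m)\alpha .
\]
The first term is nonnegative by \eqref{eq:gain} and the optimality of $\alpha$. The second has a symmetric law, because exchanging the two count vectors on $S$ preserves their joint law and changes the sign of $\alpha$. Thus $P_m\alpha\ge0$ with probability at least $1/2$.

The total error is therefore at least $\tau/8\asymp m^{-1/(2+2p)}$ with probability at least $0.3$. This completes the proof of Theorem \ref{thm:learned}. \qed

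\end{document}
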